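# The Width of Deep Generalized Prediction Set Classifiers and Its Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Generalized Prediction Set (DeepGPS) classifier cuts all $K$ acceptance regions out of one shared embedding, and its guarantees are relative to the best network of a given architecture. We ask what this sharing costs compared with choosing the regions separately. We prove a Fano-type inequality that bounds the expected prediction set size from below in terms of the width $m$ of the embedding. It has absolute constants and assumes nothing about the encoder, the weights or the margin. The inequality yields a sharp threshold. When plausible labels occur in random combinations, either the $\lfloor m/2\rfloor$ leading candidates already attain the prescribed accuracy, or every valid classifier of width $m$ reports a constant fraction of all labels on average. Two constructions show that neither the prefactor nor the exponent of the inequality can be improved in general. Finally, for balanced classes with bounded optimal set size, class-specific accuracy requires width of order $\sqrt K$ in the worst case, and this order suffices. Marginal accuracy needs only bounded width.

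## 1 Introduction

A set-valued classifier reports several labels when an observation is ambiguous, and may report none when the observation is out-of-distribution (OOD). A common goal is to minimize the expected number of reported labels while covering each class with probability at least $1-\gamma$ (Sadinle et al., 2019; Guan & Tibshirani, 2022; Wang & Qiao, 2023). At the population level this problem separates over classes, so each acceptance region can be chosen on its own.

Wang & Qiao (2024) replace the separate problems by a single network, DeepGPS, whose $K$ acceptance regions are halfspaces in a common embedding. Their theory compares the trained network with the best member of its hypothesis class. It does not say how far that member is from the separately chosen regions. For single-valued prediction the analogous question is trivial: with an unrestricted encoder, two dimensions represent the Bayes rule for any $K$. A set-valued classifier, however, must represent *combinations* of labels.

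It is known how many dimensions are needed to represent every small combination exactly. That does not answer our question. A set-valued classifier may miss a fraction $\gamma$ of each class, may add false labels, and is judged only on average. One might therefore expect that a narrow layer can be offset by moderately larger prediction sets.

In this article we show that it cannot. First, we prove a lower bound on the prediction set size that applies to every distribution and depends on the width. Second, we use it to locate the exact width at which the optimal size drops from $\Theta(K)$ to $O(1)$ when labels are confused in random combinations. Third, we describe the size just below this threshold, where a subset-sum construction turns the error allowance $\gamma$ into an exponential saving. Fourth, we determine up to constants the worst-case price of sharing under class-specific accuracy.

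## 2 Related Work

Throughout the article, $[K]=\{1,\dots,K\}$, logarithms are natural, and $\mathsf H(\gamma)=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)$.

### 2.1 Set-valued Classification

Without architectural constraints, optimal acceptance regions are likelihood-ratio level sets (Sadinle et al., 2019; Guan & Tibshirani, 2022). The standard lower bound on their size is Fano's inequality for lists, which Correia et al. (2024) apply to conformal prediction. It measures the ambiguity of the data and does not involve the architecture. Our Theorem 1 recovers it up to a factor depending only on $\gamma$, and can exceed it by a factor of order $K$.

### 2.2 Output Bottlenecks and Discrete Geometry

Neighborly polytopes (Gale, 1963) allow a linear output layer to produce every set of at most $k$ labels in about $2k$ dimensions. Grivas et al. (2024) use this for multi-label classification. For inner-product retrieval, Wang et al. (2026) show that the least dimension realizing *all* these sets *exactly* is $\min\{2k,K-1\}$. Weller et al. (2025) and Bangachev et al. (2026) prove lower bounds when all $k$-sets must be realized with a margin. Wikum et al. (2026) study the best attainable average recall on benchmarks, and Arvanitakis et al. (2026) prove an accuracy collapse for triplet constraints. In contrast, our bounds concern prediction sets that may omit true labels and contain any number of false ones, with no margin.

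Counting all cells of a hyperplane arrangement (Cover, 1965) reaches only half of our threshold. The correct exponent $\lfloor m/2\rfloor$ is that of the shallow-cell bound of Clarkson & Shor (1989), which would give the qualitative dichotomy with dimension-dependent constants. Our quantitative results need absolute constants. We obtain them by combining the Clarkson–Shor sampling argument with Seidel's (1995) proof of the asymptotic upper bound theorem. Classifying vertices by level and index also underlies the work of Wagner (2006). Our main construction draws on the second moment method for random subset sums (Karmarkar et al., 1986) and on their pairwise independence modulo an integer (Impagliazzo & Naor, 1996).

## 3 Methodology

Let $(\boldsymbol X,Y)\sim\mathcal Q$ with $Y\in[K]\cup\{\mathrm{OOD}\}$.

**Classifiers of a Given Width.** A set-valued classifier has *width* $m$ if
$$\phi(\boldsymbol x)=\{k\in[K]:\boldsymbol w_k^\top\boldsymbol\zeta(\boldsymbol x)\ge\rho_k\}\tag{1}$$
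for some *heads* $(\boldsymbol w_k,\rho_k)\in\mathbb R^m\times\mathbb R$ and some encoder $\boldsymbol\zeta$ with values in $\mathbb R^m$. The encoder is any measurable map and may use independent randomization. A set of labels is *realizable* by the heads if it is the right side of (1) for some vector $\boldsymbol\zeta$. We write
$$h:=\lfloor m/2\rfloor .$$

**Objective Function.** We study
$$\mathrm{Size}_m(\mathcal Q,\gamma):=\inf\big\{\mathbb E_{\mathcal Q}|\phi(\boldsymbol X)|:\ \phi\text{ has width }m,\ \ \mathbb P_{\mathcal Q}(k\notin\phi(\boldsymbol X)\mid Y=k)\le\gamma\ \text{ for all }k\in[K]\big\}.$$
Every classifier has width $K$, so $\mathrm{Size}_K$ is the optimum for separately chosen regions.

**The Candidate Model.** Fix probabilities $\alpha_1\ge\dots\ge\alpha_s$ summing to one. Draw candidates $Y_1,\dots,Y_s$ independently and uniformly from $[K]$, and an independent index $I$ with $\mathbb P(I=i)=\alpha_i$. Set
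$$\boldsymbol X=(Y_1,\dots,Y_s),\qquad Y=Y_I .$$
We call this distribution $\mathcal Q_{K,\boldsymbol\alpha}$, and write $\mathcal Q_{K,s}$ in the flat case $\alpha_i=1/s$. Listing the candidates gives perfect accuracy with at most $s$ labels, so any growth of the size with $K$ is caused by the width.

**Remark 1.** DeepGPS with $D$ Fourier frequencies has the form (1) with $m=2D$. All lower bounds below therefore apply to it with $h=D$, whatever its depth, bandwidth or training procedure. Conversely, suppose its frequency vectors are linearly independent. Then its $D$ sine coordinates range over a cube centered at the origin. With an unrestricted backbone and rescaled heads, it can thus simulate every classifier of width $D$, since only finitely many embedding vectors are needed. Our constructions have positive offsets $\rho_k$, as its hypothesis class requires.

## 4 Approximation Theory

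In this section we state the lower bound, the threshold it implies, its sharpness, and the worst-case price of sharing. Proofs are in Appendix A.

**Theorem 1.** *Let $Y_1,\dots,Y_s\in[K]$ have any joint distribution with $\boldsymbol X$. Let $s\kappa$ be the Kullback–Leibler divergence of the law of $(Y_1,\dots,Y_s)$ from the uniform law on $[K]^s$. Suppose $\phi$ has width $m$, and*
$$\frac1s\sum_{i=1}^s\mathbb P(Y_i\notin\phi(\boldsymbol X))\le\gamma,\qquad\delta:=1-\gamma-\frac hs>0 .$$
*Then*
$$\mathbb E|\phi(\boldsymbol X)|\ \ge\ \frac{K\delta^2}{23}\,\exp\Big(-\frac{\mathsf H(\gamma)+\kappa+2/s}{\delta}\Big).\tag{2}$$

To apply the theorem to an arbitrary $\mathcal Q$, condition on $Y\ne\mathrm{OOD}$ and draw $Y_1,\dots,Y_s$ independently from the conditional law of $Y$ given $\boldsymbol X$. Then $\kappa$ measures how predictable the combinations of confusable labels are. By convexity, $\kappa$ is at most $\log K$ minus the conditional entropy of $Y$ given $\boldsymbol X$. Letting $s\to\infty$ thus returns Fano's inequality for lists, up to the factor $(1-\gamma)^2/23$. The gain comes from finite $s$, where $\kappa$ can be far smaller than $\log K$.

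**Theorem 2.** *Let $A_h=\sum_{i\le\min(h,s)}\alpha_i$. For every $K$, $m$, $\boldsymbol\alpha$ and $\gamma\in[0,1)$:*

*(1) if $A_h\ge1-\gamma$, then $\mathrm{Size}_m(\mathcal Q_{K,\boldsymbol\alpha},\gamma)\le h$;*

*(2) if $A_h<1-\gamma$, then $\mathrm{Size}_m(\mathcal Q_{K,\boldsymbol\alpha},\gamma)\ge K\exp\big(-6/(1-\gamma-A_h)\big)$.*

Hence a classifier of width $m$ that reports $o(K)$ labels is asymptotically no more accurate than the list of the $\lfloor m/2\rfloor$ leading candidates. In the flat model, the critical width is exactly $2\lceil(1-\gamma)s\rceil$.

The next theorem describes the size below the critical width.

**Theorem 3.** *Write $\mathrm{Size}=\mathrm{Size}_m(\mathcal Q_{K,s},\gamma)$ and $\delta=1-\gamma-h/s$.*

*(1) If $\gamma=0$ and $1\le h<s$, then*
$$\frac{K\delta^2}{170}\le\mathrm{Size}\le\frac{4K\delta^2}{3}+2h .$$

*(2) If $j=(1-\gamma)s$ is an integer with $1\le j<s$, and $m=2j-1$, then $\delta=1/s$ and*
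$$\frac{K}{170s^2}\,e^{-\mathsf H(\gamma)/\delta}\le\mathrm{Size}\le4(s+1)^4K\,e^{-\mathsf H(\gamma)/\delta}+j+2 .$$

*(3) For all $\gamma,\varepsilon\in(0,1)$ there is $\delta_0>0$ with the following property. If $0<\delta\le\delta_0$ and $s\ge\delta^{-3}$, then for all sufficiently large $K$,*
$$K\exp\Big(-(1+\varepsilon)\frac{\mathsf H(\gamma)}{\delta}\Big)\le\mathrm{Size}\le K\exp\Big(-(1-\varepsilon)\frac{\mathsf H(\gamma)}{2\delta}\Big).$$

Statement (1) shows that the prefactor $\delta^2$ in (2) has the right order. Statement (2) shows that the coefficient of $\mathsf H(\gamma)/\delta$ cannot be lowered. Statement (3) shows that allowing errors changes the nature of the transition. The fraction of reported labels vanishes like $\delta^2$ when $\gamma=0$, but like $e^{-\Theta(1/\delta)}$ when $\gamma>0$.

The reason is that the encoder may choose which candidates to give up. Among exponentially many choices, it can find one whose labels nearly sum to zero modulo $K$. That relation saves one dimension.

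We now leave the candidate model. Let $\mathfrak Q$ be the set of distributions, possibly with an OOD component, that satisfy two conditions:

- $\mathbb P(Y=k)\ge1/(2K)$ for all $k\in[K]$;
- some unrestricted classifier has all class-specific errors at most $\gamma/2$ and expected size at most $\bar s$.

**Theorem 4.** *If $0<\gamma\le1/4$, $\bar s\ge2$ and $\bar s/\gamma\le m\le K$, then*
$$10^{-6}\,\frac{K\bar s^2}{\gamma m^2}\ \le\ \sup_{\mathcal Q\in\mathfrak Q}\mathrm{Size}_m(\mathcal Q,\gamma)\ \le\ \bar s+16\,\frac{K\bar s^2}{\gamma m^2}.$$
*If only the marginal error $\mathbb P(Y\notin\phi(\boldsymbol X)\mid Y\neq\mathrm{OOD})$ must be at most $\gamma$, then any width $m\ge8\bar s/\gamma$ attains expected size at most $\bar s$ for every $\mathcal Q\in\mathfrak Q$.*

For large $K$, the width needed to guarantee size $2\bar s$ is therefore $\Theta(\sqrt{K\bar s/\gamma})$. The growth in $K$ is due to the class-specific requirement. A rare but highly ambiguous region can be ignored under marginal accuracy, although it may hold a large share of some classes.

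## 5 Conclusion

Sharing one embedding among all acceptance regions has a price that neither depth nor data can remove. With randomly combined labels, each additional candidate costs two dimensions, and below that width the prediction sets have size proportional to $K$.

Two factors of two remain open. One is in the exponent in Theorem 3(3). The other concerns the Fourier layer of DeepGPS: our threshold is exact for a general embedding, but Remark 1 places the critical number of frequencies in the flat model only between $\lceil(1-\gamma)s\rceil$ and twice that number. Our upper bounds concern representation, and make no claim about margins or training.

## Appendix

## A Proof of Theorems

Theorem 1 rests on two lemmas. The first counts realizable sets with a weight that discounts large ones. The second converts this count into a bound for random labels.

**Lemma 1.** *Let $f_1,\dots,f_n$ be affine functions on $\mathbb R^m$, not necessarily distinct. Let $\mathcal S$ be the family of their patterns $\{i:f_i(\boldsymbol\zeta)\ge0\}$, $\boldsymbol\zeta\in\mathbb R^m$. For $\theta\in(0,1)$,*
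$$\sum_{S\in\mathcal S}\theta^{|S|}\le(1-\theta)^{-m}\sum_{\substack{a,b\ge0\\a+b\le m}}\binom n{\min(a,b)}\theta^{\min(a,b)} .$$

*Proof.* We use induction on $m$. For $m=0$ there is one pattern and the right side is $1$.

Let $m\ge1$, and choose one witness $\boldsymbol\zeta$ for each pattern. Add a small positive constant to all $f_i$, and then perturb their coefficients by a much smaller amount. We may thus assume the following:

- each $S\in\mathcal S$ has a nonempty open cell $\{f_i>0\text{ for }i\in S,\ f_i<0\text{ for }i\notin S\}$ containing its witness;
- any $m$ or fewer of the gradients are linearly independent;
- no $m+1$ of the functions vanish at a common point.

Choose a linear functional $\ell$ outside the span of every set of fewer than $m$ gradients, and a number $\ell_0$ below its values at all witnesses.

Patterns whose cells meet the hyperplane $\{\ell=\ell_0\}$ are patterns in dimension $m-1$. By induction, their contribution is bounded by the terms with $a+b\le m-1$.

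For any other pattern $S$, convexity gives $\ell>\ell_0$ on its cell. So $\ell$ attains its minimum over the closed cell at some point $v$. Put $B=\{i:f_i(v)=0\}$. The optimality conditions give
$$\ell=\sum_{i\in B}\lambda_i\nabla f_i,\qquad\lambda_i\ge0\ \ (i\in S),\qquad\lambda_i\le0\ \ (i\notin S).$$
By general position, $|B|=m$, and the $\lambda_i$ are nonzero and determined by $v$. Split $B=B^+\cup B^-$ according to their signs, and let $V=\{i:f_i(v)>0\}$. Then $S=V\cup B^+$, so $v$ determines $S$. Say that $v$ has type $(a,b)=(|B^+|,|B^-|)$, where $a+b=m$.

Form $T\subset[n]$ by keeping each index independently with probability $1-\theta$. Say that $v$ *survives* if $B\subset T$ and $V\cap T=\emptyset$. This has probability $(1-\theta)^m\theta^{|V|}$. A survivor lies in the polyhedron $P_T=\{f_i\le0\text{ for all }i\in T\}$, and
$$\ell(\boldsymbol\zeta)-\ell(v)=\sum_{i\in B}\lambda_if_i(\boldsymbol\zeta).$$
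Hence $v$ is the unique minimizer of $\ell$ on $P_T\cap\{f_i=0,\ i\in B^+\}$. It is also the unique maximizer of $\ell$ on $P_T\cap\{f_i=0,\ i\in B^-\}$. Given $T$, a survivor is therefore determined by $B^+$ alone, and also by $B^-$ alone. So at most $\binom n{\min(a,b)}$ points of type $(a,b)$ survive. Taking expectations,
$$\sum_{v\text{ of type }(a,b)}\theta^{|V|+a}\le(1-\theta)^{-m}\binom n{\min(a,b)}\theta^a .$$
Since $\theta^a\le\theta^{\min(a,b)}$, these contributions are bounded by the terms with $a+b=m$. $\square$

**Lemma 2.** *Let $\mathcal S$ be the family of sets realizable by $K$ heads of width $m$, and let $Z_1,Z_2,\dots$ be independent and uniform on $[K]$. Let $s>h$, $\theta\in(0,1)$, $y\ge4$ and $\beta=sy/\theta$. For $0\le j\le s$,*
$$q_j:=\mathbb E\max_{S\in\mathcal S}\mathbb 1\{Z_1,\dots,Z_j\in S\}\,e^{-\beta|S|/K}\le6(1-\theta)^{-m}y^{h-j}.$$

*Proof.* For $j\le h$ the right side exceeds $1$, so assume $j>h$. Let $N$ be an independent Poisson variable with mean $\beta$. Let $M_j$ count the patterns of size $j$ of the $N$ functions $\boldsymbol w_{Z_i}^\top\boldsymbol\zeta-\rho_{Z_i}$, $i\le N$.

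Suppose $N=j+n$, and let $S$ be a smallest realizable set containing $Z_1,\dots,Z_j$, if one exists. Given these labels, the other $n$ labels avoid $S$ with probability $(1-|S|/K)^n$, and then $[j]$ is a pattern. By exchangeability,
$$\mathbb EM_j\ge\sum_{n\ge0}\frac{e^{-\beta}\beta^{j+n}}{(j+n)!}\binom{j+n}j\,\mathbb E\big[(1-|S|/K)^n;\ S\text{ exists}\big]=\frac{\beta^j}{j!}\,q_j .$$

Now apply Lemma 1 and $\mathbb E\binom Nr=\beta^r/r!$. There are $2(m-2r)+1\le4(h-r)+3$ pairs $(a,b)$ with $a+b\le m$ and $\min(a,b)=r$. Since $\beta\theta=sy\ge4h$,
$$(1-\theta)^m\frac{(sy)^j}{j!}\,q_j\le\sum_{r=0}^h\big(4(h-r)+3\big)\frac{(sy)^r}{r!}\le\frac{(sy)^h}{h!}\sum_{i\ge0}\frac{4i+3}{4^i}\le6\,\frac{(sy)^h}{h!}.$$
The claim follows from $j!/h!\le s^{j-h}$. $\square$

**Proof of Theorem 1**: Put $\gamma_1=1-h/s$. Concavity gives $\mathsf H(\gamma)+\mathsf H'(\gamma)(\gamma_1-\gamma)\ge\mathsf H(\gamma_1)\ge0$, so $\mathsf H(\gamma)/(\gamma_1-\gamma)$ is nondecreasing on $[0,\gamma_1)$. The right side of (2) is therefore nonincreasing in $\gamma$, and we may assume that the average error equals $\gamma$.

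Let $t=\mathbb E|\phi(\boldsymbol X)|/K$, which is positive because $\gamma<1$. If $t>\delta^2/12$, then (2) holds. Otherwise set
$$y=\frac{\delta^2}{3t}\ge4,\qquad\theta=\frac\delta3,\qquad\beta=\frac{sy}\theta=\frac{s\delta}t .$$
For $\boldsymbol k\in[K]^s$, let $N_S(\boldsymbol k)=|\{i:k_i\in S\}|$. With the convention $0^0=1$, define
$$\Phi(\boldsymbol k)=\max_{S\in\mathcal S}\ \big((1-\gamma)y\big)^{N_S(\boldsymbol k)}\,\gamma^{\,s-N_S(\boldsymbol k)}\,e^{-\beta|S|/K}.$$
Sum over the possible index sets $\{i:Z_i\in S\}$ and apply Lemma 2:
$$\mathbb E\Phi(Z_1,\dots,Z_s)\le\sum_{j=0}^s\binom sj(1-\gamma)^j\gamma^{s-j}y^jq_j\le6(1-\theta)^{-m}y^h\le6e^{s\delta}y^h .\tag{3}$$
The last step uses $m<2s$ and $-\log(1-\theta)\le3\theta/2$ for $\theta\le1/3$.

On the other hand, taking $S=\phi(\boldsymbol X)$ in the maximum gives
$$\mathbb E\log\Phi(Y_1,\dots,Y_s)\ge s(1-\gamma)\log y-s\mathsf H(\gamma)-s\delta .\tag{4}$$
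The Donsker–Varadhan inequality, $\mathbb E_P\log\Phi\le\mathrm{KL}(P\|U)+\log\mathbb E_U\Phi$, combines (3) and (4) into
$$\delta\log y\le\mathsf H(\gamma)+\kappa+\frac{\log6}s+2\delta .$$
Substituting $y=\delta^2/(3t)$ proves (2), because $3e^2<23$ and $\log6<2$. $\square$

For the upper bounds we need two families of heads. Part (a) below is the classical moment-curve construction. Part (b) removes one dimension from it at the price of an arithmetic condition. For $k\in\mathbb Z_n$, let $\|k\|$ be its cyclic distance from $0$.

**Lemma 3.** *(a) There are heads of width $2h$ that realize every union of at most $h$ intervals of $[K]$.*

*(b) For $j\ge1$, there are heads of width $2j-1$ on the label set $\mathbb Z_n$ such that any $k_1,\dots,k_j$ lie in a realizable set of size at most $j+2\|k_1+\dots+k_j\|$.*

*In both cases all offsets are at least $1$, so $\boldsymbol\zeta=\boldsymbol0$ gives the empty set.*

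*Proof.* (a) Take $\boldsymbol w_k=(k,k^2,\dots,k^{2h})$ and $\rho_k=1$. Write the set as a union of at most $h$ disjoint intervals $[a_i,b_i]$. The polynomial $p(k)=\prod_i(1-k/a_i)(1-k/b_i)$ is nonpositive exactly on this union, and $-p(k)=\boldsymbol w_k^\top\boldsymbol\zeta-1$ for a suitable $\boldsymbol\zeta$.

(b) Let $u_k=2\pi k/n$, and take
$$\boldsymbol w_k=\big(1,\cos u_k,\sin u_k,\dots,\cos((j-1)u_k),\sin((j-1)u_k)\big),\qquad\rho_k=2+(-1)^j\cos(ju_k).$$
Put $\Sigma=k_1+\dots+k_j$ and $k^*=k_j-\Sigma$, and consider
$$p(u)=2^{j-1}\Big(\cos\frac{2\pi\|\Sigma\|}n-\cos(u-u_{k^*})\Big)\prod_{i<j}\big(1-\cos(u-u_{k_i})\big).$$
Its component of frequency $j$ is $(-1)^j\cos(ju-u_{k^*}-\sum_{i<j}u_{k_i})$. This equals $(-1)^j\cos(ju)$, because $k^*+\sum_{i<j}k_i=0$ in $\mathbb Z_n$. Hence there is a $\boldsymbol\zeta$ with $-p(u_k)=\boldsymbol w_k^\top\boldsymbol\zeta-\rho_k$ for all $k$. The realized set is
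$$\{k_1,\dots,k_{j-1}\}\cup\{k:\|k-k^*\|\le\|\Sigma\|\}.$$
It contains $k_j$ and has at most $j+2\|\Sigma\|$ elements. $\square$

**Proof of Theorem 2**: By Lemma 3(a), a classifier of width $m$ can report the first $\min(h,s)$ candidates. The variables $I$ and $Y_I$ are independent, so every class is covered with probability at least $A_h$. This proves statement (1).

For statement (2), let $\phi$ be feasible and put $L=\log(K/\mathbb E|\phi(\boldsymbol X)|)$. We may assume $L>0$. For $r\le s$, let $c_r=r^{-1}\sum_{i\le r}\mathbb P(Y_i\in\phi(\boldsymbol X))$. If $\delta_r:=c_r-h/r$ is positive, apply Theorem 1 to $Y_1,\dots,Y_r$, for which $\kappa=0$. This gives
$$\delta_rL\le\log2+2+\delta_r\log(23/\delta_r^2)\le\log2+2+\log23<6,$$
since $x\log(23/x^2)$ increases on $(0,1]$. In all cases, therefore, $rc_r\le\min(r,h)+6r/L$. With $\alpha_{s+1}=0$, summation by parts yields
$$1-\gamma\le\mathbb P(Y\in\phi(\boldsymbol X))=\sum_{r=1}^s(\alpha_r-\alpha_{r+1})\,rc_r\le A_h+\frac6L .\qquad\square$$

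To use Lemma 3(b), we must select $j$ candidates with a small sum. Class-specific accuracy also requires that the selection favor no label. The next lemma achieves both.

**Lemma 4.** *Let $1\le j<s$ and $M=\binom sj$. Let $Y_1,\dots,Y_s$ be independent and uniform on $\mathbb Z_n$. There is a random $j$-subset $J\subset[s]$ such that $\mathbb P(i\in J\mid Y_1,\dots,Y_s)=j/s$ for every $i$, and*
$$2\,\mathbb E\Big\|\sum_{i\in J}Y_i\Big\|\le2+4s^2n\,\frac{1+\log M}M .$$

*Proof.* For a $j$-subset $J$, let $\Sigma_J=\sum_{i\in J}Y_i$ and $\boldsymbol v_J=\boldsymbol1_J-(j/s)\boldsymbol1\in\mathbb R^s$. These vectors lie in $\boldsymbol1^\perp$, sum to zero, and have a common squared length $\nu>0$. By symmetry, the average of $\boldsymbol v_J\boldsymbol v_J^\top$ is $\nu/(s-1)$ times the projection onto $\boldsymbol1^\perp$.

Let $\mathcal J_r=\{J:\|\Sigma_J\|\le r\}$. Let $R$ be the least integer $r\geq0$ with $\boldsymbol0\in\mathrm{conv}\{\boldsymbol v_J:J\in\mathcal J_r\}$, so that $R\le\lfloor n/2\rfloor$. Draw $J$ from $\mathcal J_R$ with the weights of a convex combination equal to $\boldsymbol0$. Then $J$ has the required marginals, and it remains to bound $\mathbb ER$.

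Fix $r<\lfloor n/2\rfloor$. Each event $\{J\in\mathcal J_r\}$ has probability $p=(2r+1)/n$. These events are pairwise independent, because of two distinct $j$-subsets each has an index that the other lacks. Define
$$\boldsymbol g=\frac1{Mp}\sum_{J\in\mathcal J_r}\boldsymbol v_J,\qquad\mathbf G=\frac1{Mp}\sum_{J\in\mathcal J_r}\boldsymbol v_J\boldsymbol v_J^\top .$$
Then $\mathbb E\boldsymbol g=\boldsymbol0$, and pairwise independence gives
$$\mathbb E\|\boldsymbol g\|_2^2\le\frac\nu{Mp},\qquad\mathbb E\|\mathbf G-\mathbb E\mathbf G\|_F^2\le\frac{\nu^2}{Mp}.$$

Suppose $R>r$. By separation, some unit vector $\boldsymbol e\in\boldsymbol1^\perp$ satisfies $0\le\boldsymbol e^\top\boldsymbol v_J\le\sqrt\nu$ for all $J\in\mathcal J_r$. Hence $\boldsymbol e^\top\mathbf G\boldsymbol e\le\sqrt\nu\,\|\boldsymbol g\|_2$, and
$$\frac\nu{s-1}=\boldsymbol e^\top(\mathbb E\mathbf G)\boldsymbol e\le\sqrt\nu\,\|\boldsymbol g\|_2+\|\mathbf G-\mathbb E\mathbf G\|_F .$$
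The right side has second moment at most $4\nu^2/(Mp)$. By Markov's inequality, $\mathbb P(R>r)\le4s^2n/(M(2r+1))$. Summing over $r$, and bounding the term $r=0$ by one,
$$2\,\mathbb ER\le2+4s^2\int_0^n\min\Big(1,\frac n{Mx}\Big)dx=2+4s^2n\,\frac{1+\log M}M .\qquad\square$$

**Proof of Theorem 3**: All three lower bounds follow from Theorem 1 with $\kappa=0$. In statements (1) and (2) we use $s\delta\ge1$ and $23e^2<170$. We now prove the upper bounds.

i) By randomization, the encoder can generate independent uniform variables $U_i\in(0,1)$ with $Y_i=\lceil KU_i\rceil$. Let $d=s-h$, and fill the $d$ shortest of the $s-1$ gaps between consecutive points $U_i$. This produces $h$ intervals containing all the points.

The $s+1$ spacings of $(0,1)$ are distributed as independent standard exponentials divided by their sum, and the normalized vector is independent of that sum. The $i$-th smallest of $s-1$ standard exponentials has mean $\sum_{l=0}^{i-1}1/(s-1-l)$. So the expected total length of the intervals is
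$$\frac1{s+1}\sum_{l=0}^{d-1}\frac{d-l}{s-1-l}\le\frac{d^2}{s^2-1}\le\frac43\delta^2 .$$
An interval of length $x$ corresponds to at most $Kx+2$ consecutive labels. Lemma 3(a) now proves statement (1).

ii) Identify $[K]$ with $\mathbb Z_K$. Select $J$ by Lemma 4, and report the set given by Lemma 3(b) for $(Y_i)_{i\in J}$. Each index is selected with conditional probability $j/s=1-\gamma$, so every class is covered with at least this probability. The expected size is at most $j+2+4s^2K(1+\log M)/M$. Statement (2) follows from $\log M\le s$ and $M\ge e^{s\mathsf H(\gamma)}/(s+1)$.

iii) We apply the preceding construction separately to blocks of labels, saving one dimension in each. Put $c=1-\gamma$, fix $\eta\in(0,\gamma/2)$, and let
$$j=\Big\lfloor\frac{(1-\eta)c}{2\delta}\Big\rfloor,\qquad g=\Big\lfloor\frac{2h}{2j-1}\Big\rfloor,\qquad s_0=\Big\lfloor\frac{(1-\eta)j}c\Big\rfloor .$$
Asymptotic notation refers to $\delta\to0$, uniformly over $s\ge\delta^{-3}$. For small $\delta$ we have $s_0>j\ge1$. Since $h=(c-\delta)s$,
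$$c+o(1)\ \ge\ \frac{jg}s\ \ge\ \Big(1+\frac1{2j}\Big)(c-\delta)-\frac js\ \ge\ c+\eta\delta-O(\delta^2).$$
In particular $s/g=(1+o(1))j/c$, so a Chernoff bound gives $\mathbb P(\mathrm{Bin}(s,1/g)<s_0)\le e^{-\Omega(1/\delta)}$. For small $\delta$ it follows that
$$\frac{jg}s\,\mathbb P\big(\mathrm{Bin}(s,1/g)\ge s_0\big)>c .\tag{5}$$

Split $[K]$ into $g$ blocks whose sizes differ by at most one. Give each block its own $2j-1$ coordinates and the heads of Lemma 3(b). The total width is at most $m$.

Consider a block of size $n$, and let $N$ be the number of indices $i$ with $Y_i$ in it. Given these indices, the corresponding candidates are independent and uniform in the block. If $N\ge s_0$, select $j$ of them by Lemma 4 and cover them by Lemma 3(b). Otherwise, report no label of the block.

Given that the true class is a specified label in this block, $N$ has the law of $1+\mathrm{Bin}(s-1,n/K)$. That class is therefore covered with probability at least
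$$\sum_{l\ge s_0}\frac jl\,\mathbb P\big(\mathrm{Bin}(s-1,n/K)=l-1\big)=\frac{jK}{sn}\,\mathbb P\big(\mathrm{Bin}(s,n/K)\ge s_0\big).$$
As $K\to\infty$ we have $n/K\to1/g$, so by (5) this eventually exceeds $c$.

Finally, let $M_0=\binom{s_0}j$. The function $(1+\log x)/x$ decreases on $[1,\infty)$, and $\mathbb EN^2=O(\delta^{-2})$ in every block. By Lemma 4, the expected size is at most
$$g(j+2)+O(\delta^{-2})\,K\,\frac{1+\log M_0}{M_0},\qquad\text{where}\quad\log M_0=(1+o(1))\frac{(1-\eta)^2}{2\delta}\,\mathsf H\Big(\frac c{1-\eta}\Big).$$
The first term does not depend on $K$, and $\mathsf H(c)=\mathsf H(\gamma)$. Choosing $\eta$ small, then $\delta_0$ small, and then $K$ large proves statement (3). $\square$

**Proof of Theorem 4**: i) We first prove the upper bounds. Let $\phi^*$ be the classifier in the definition of $\mathfrak Q$, and put $r=\lfloor(m-1)/2\rfloor$. Let $B$ be the event $\{|\phi^*(\boldsymbol X)|>r\}$. By Markov's inequality, $\mathbb P(B)\le2\bar s/m$. Let
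$$T=\{k:\mathbb P(B\mid Y=k)>\gamma/2\}.$$
Since $\mathbb P(Y=k)\ge1/(2K)$, we have $|T|\le4K\,\mathbb P(B)/\gamma$.

Define $\phi=\phi^*$ outside $B$ and $\phi=T$ on $B$. This classifier has width $2r+1\le m$. Indeed, use the heads of Lemma 3(a) with $r$ intervals, and append one coordinate with weights $\mathbb 1\{k\in T\}$. The last unit vector realizes $T$, and vectors with last coordinate zero realize all sets of size at most $r$.

Classes in $T$ have error at most $\gamma/2$, and the others have error at most $\gamma$. The expected size is at most
$$\bar s+|T|\,\mathbb P(B)\le\bar s+\frac{16K\bar s^2}{\gamma m^2}.$$
For the marginal statement, report the empty set on $B$ instead. The size is then at most $\bar s$. The marginal error is at most $\gamma/2+2\,\mathbb P(B)$, which is at most $\gamma$ when $m\ge8\bar s/\gamma$.

ii) For the lower bound, let $n=\lfloor K\bar s/(8\gamma m)\rfloor$. The assumptions give $1\le n\le K$ and $n\ge K\bar s/(16\gamma m)$. With probability $4\gamma n/K$, draw $(\boldsymbol X,Y)$ from the flat model $\mathcal Q_{n,m}$ on the labels $[n]$; call this the hard component. Otherwise let $\boldsymbol X$ reveal $Y$, with label weights chosen so that $Y$ is uniform on $[K]$ overall. This is possible because $4\gamma\le1$.

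Reporting the candidates on the hard component, and the revealed label elsewhere, makes no error. Its expected size is at most $1+4\gamma nm/K\le\bar s$. So this distribution belongs to $\mathfrak Q$.

Each class in $[n]$ has a fraction $4\gamma$ of its mass in the hard component. A feasible classifier therefore has error at most $1/4$ on that component. Apply Theorem 1 there to its first $n$ heads, with error level $1/4$, $s=m\ge8$, $\kappa=0$ and $\delta\ge1/4$. The conditional expected size is at least
$$\frac n{368}\,e^{-4\mathsf H(1/4)-1}\ge10^{-4}n .$$
The overall expected size is thus at least
$$10^{-4}\cdot\frac{4\gamma n^2}K\ge10^{-6}\,\frac{K\bar s^2}{\gamma m^2}.\qquad\square$$
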